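\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage[most]{tcolorbox}

\let\epsilon\varepsilon
\newcommand{\tO}[1]{\widetilde{O}(#1)}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\SSE}{SSE}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Relative-Error and Tight Additive Bounds\\ for Decision Tree Splits in Data Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ta and Vu (ESA 2026) gave a randomized one-pass algorithm that, for labels in $\{0,\dots,M\}$, finds a regression split of loss at most $\OPT+M^2/k$ in $\tO{k}$ space.\footnote{$\tO{\cdot}$ suppresses factors polylogarithmic in the stream length $m$, the feature range $N$ and $M$. Logarithms are binary.} We give a deterministic one-pass algorithm that achieves loss $(1+\rho/k)\OPT$ in $\tO{k}$ space, where $\rho\in[0,1]$ is the correlation between the labels and the predictions of the optimal split. Thus $M^2$ is replaced by $\rho\cdot\OPT$, which is always smaller and can be smaller by an arbitrary factor. The earlier $(1+1/k)$-approximation used $O(\log N)$ passes and $\tO{k^2}$ space. We prove that our guarantee needs $\Omega(k/p)$ bits in $p$ passes, at every order of magnitude of $\rho$ for which it is nontrivial.

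We also determine the deterministic one-pass complexity of the original additive problem, which Ta and Vu left open. It is $\Theta(k\log(N/k)+k\log(m/k))$ bits. These results hold for Gini impurity as well.

The main algorithm keeps moment matrices on a dyadic tree and limits each of them, in the semidefinite order, by the data on both of its sides. The lower bounds come from set disjointness, augmented indexing and approximate counting.
\end{abstract}

\section{Introduction}

A decision tree is grown by repeatedly choosing a threshold on a feature so that the labels on its two sides are as homogeneous as possible~\cite{CART,XGBoost}. When the data arrive as a stream, the threshold must be chosen from a small summary. We ask how good a threshold a summary of a given size can support, for insertion-only streams in arbitrary order.

\paragraph{Related Work.}
Domingos and Hulten~\cite{DH} learn trees from i.i.d.\ streams. For worst-case streams, Pham, Ta and Vu~\cite{PTV} gave a two-pass additive approximation of the best regression split. They also obtained a $(1+1/k)$-approximation with $O(1/\beta)$ passes and $\tO{k^2N^\beta}$ space, and hence with $O(\log N)$ passes and $\tO{k^2}$ space. The closest work is that of Ta and Vu~\cite{TV}. They achieve additive error $\epsilon$ in one pass with a randomized algorithm of space $\tO{M^2/\epsilon}$, prove a one-pass lower bound of $\Omega(M^2/\epsilon)$ bits, and ask for the deterministic complexity.

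Our summary descends from the q-digest~\cite{SBAS} and from its relative-error version by Cormode, Korn, Muthukrishnan and Srivastava~\cite{CKMS}, in which the capacity of a node is proportional to the number of items to its left. Relative estimates of counts and moments are not enough for regression, because a squared error is a difference of two terms that may nearly cancel. We therefore measure capacity in the semidefinite order. Braverman et al.~\cite[Appendix A.3]{BDM} use that order in a sliding-window histogram, where the items arrive sorted by time. Determinant potentials like the one in Lemma~\ref{lem:epochs} are familiar from online row sampling~\cite{CMP}. Our tight additive bounds are reductions: they rest on the quantile sketch of Gupta, Singhal and Wu~\cite{GSW} and on the counting lower bound of Wang~\cite{Wang}.

\paragraph{Problem formulation.}
The input is a stream $(x_1,y_1),\dots,(x_m,y_m)$ with $x_i\in[N]=\{1,\dots,N\}$, where $m,N\ge2$. The length $m$ is not known in advance. A split $j\in\{0,\dots,N\}$ divides the points into
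\[
X_j=\{i:x_i\le j\}\qquad\text{and}\qquad Y_j=\{i:x_i>j\}.
\]
Space is the size of the state kept between arrivals.

\paragraph{Regression.}
The labels lie in $\{0,\dots,M\}$ with $M\ge1$, and a word has $O(\log(mMN))$ bits. For a set $S$ of points let $\SSE(S)=\min_c\sum_{i\in S}(y_i-c)^2$. Define
\[
L(j)=\frac{\SSE(X_j)+\SSE(Y_j)}{m},\qquad \OPT=\min_jL(j),\qquad
\rho=\sqrt{1-\OPT/\sigma^2},
\]
where $\sigma^2=L(0)$ is the label variance. We set $\rho=0$ if $\sigma=0$. Thus $\rho^2$ is the fraction of the variance that the best split explains, and $\rho$ is the correlation between the labels and that split's predictions. Always $\OPT\le\sigma^2\le M^2/4$.

\paragraph{Classification.}
The labels lie in $\{0,1\}$. Given a concave function $\phi:[0,1]\to[0,\infty)$, a side with $n$ points, of which a fraction $q$ are ones, costs $n\phi(q)$. The loss $L_\phi(j)$ is the cost of the two sides divided by $m$, and $\OPT_\phi$ is its minimum. This covers misclassification, entropy and Gini impurity. For Gini impurity, $\phi(q)=2q(1-q)$ and $L_\phi=2L$, an identity also used in~\cite{TV}.

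\paragraph{Motivation.}
An error of $M^2/k$ is governed by the largest possible label. One outlier can make it exceed the whole variance, and then every split meets the guarantee. The same happens for Gini impurity when one class is rare. A relative guarantee avoids this, but it has its own weak spot: on a feature with $\rho^2\le1/(k+1)$, every split is a $(1+1/k)$-approximation. We want an error that shrinks both when the best split leaves little loss and when it explains little variance.

\paragraph{Our results.}
Theorem~\ref{thm:main} gives a deterministic one-pass algorithm with $\tO{k}$ space, $\tO{1}$ update time and
\begin{equation}\label{eq:main}
L(\widehat j)\le\Bigl(1+\frac{\rho}{k}\Bigr)\OPT .
\end{equation}
The algorithm needs to know neither $\rho$ nor $\OPT$. Its additive error is at most $\epsilon$ as soon as $k\ge\rho\OPT/\epsilon$. In particular, $k=\lceil M^2/\epsilon\rceil$ recovers the main theorem of~\cite{TV} without randomness. The output is also a $(1+1/k)$-approximation, and for $\rho>0$ it attains at least a $1-1/(\rho k)$ fraction of the optimal variance reduction.

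Every split satisfies~\eqref{eq:main} when $\rho\le1/(2k)$. Theorem~\ref{thm:lb-rho} shows that for each larger order of magnitude of $\rho$, including $\rho$ close to $1$, the guarantee needs $\Omega(k/p)$ bits in $p$ passes. This also extends the lower bound of~\cite{TV} to several passes.

For additive error $M^2/k$, Theorems~\ref{thm:additive} and~\ref{thm:lb-additive} determine the deterministic space up to a constant factor. When $\log(m/k)=O(\log(N/k))$, the same bound is optimal for randomized algorithms.

Table~\ref{tab} compares the bounds. Suppose that $N=m^{\Theta(1)}$, $M\le m^{O(1)}$ and $k\le\min\{m,N\}^{0.99}$, with $k$ at least a large constant. Then the additive problem takes $\Theta(k\log m)$ bits in one pass, whereas~\eqref{eq:main} takes between $\Omega(k\log^2m)$ and $O(k\log^3m)$ bits. We do not close this last logarithmic gap. Proofs not given in the main text are in Appendix~\ref{sec:omitted}.

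\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|l|}
\hline
\textbf{Excess loss}&\textbf{Passes}&\textbf{Type}&\textbf{Space}&\textbf{Reference}\\\hline
\multicolumn{5}{|l|}{\textit{Upper bounds}}\\\hline
$M^2/k$&1&rand.&$\tO{k}$&\cite{TV}\\\hline
$\OPT/k$&$O(\log N)$&det.&$\tO{k^2}$&\cite{PTV}\\\hline
\rowcolor{gray!10}$\rho\OPT/k$&1&det.&$O(k\log N\log(mM))$ words&Theorem~\ref{thm:main}\\\hline
\rowcolor{gray!10}$M^2/k$&1&det.&$O(k\log\frac Nk+k\log\frac mk)$ bits&Theorem~\ref{thm:additive}\\\hline
\multicolumn{5}{|l|}{\textit{Lower bounds}}\\\hline
$M^2/k$&1&rand.&$\Omega(k)$ bits&\cite{TV}\\\hline
\rowcolor{gray!10}$\rho\OPT/k$, each scale of $\rho$&$p$&rand.&$\Omega(k/p)$ bits&Theorem~\ref{thm:lb-rho}\\\hline
\rowcolor{gray!10}$M^2/k$&1&rand.&$\Omega(k\log\frac Nk)$ bits&Theorem~\ref{thm:lb-additive}\\\hline
\rowcolor{gray!10}$M^2/k$&1&det.&$\Omega(k\log\frac Nk+k\log\frac mk)$ bits&Theorem~\ref{thm:lb-additive}\\\hline
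\rowcolor{gray!10}$\OPT/k$&1&rand.&$\Omega(k\log\frac mk\log\frac{2N}{k\log m})$ bits&Theorem~\ref{thm:lb-relative}\\\hline
\end{tabular}
\caption{Space needed to bound $L(\widehat j)-\OPT$ for regression. The shaded rows are new and also hold for Gini impurity, with $M=1$.}
\label{tab}
\end{table}

\section{Algorithms}

\subsection{One-pass relative approximation for regression}

The algorithm forgets the exact feature of each point and remembers only a dyadic interval that contains it. For every threshold, the points whose side has been forgotten will be negligible compared with \emph{each} of the two sides. We show that a small summary can maintain this property, and that moving such a set across the threshold changes the loss very little.

\begin{theorem}\label{thm:main}
For every integer $k\ge1$ there is a deterministic one-pass algorithm that outputs a split $\widehat j$ with
\[
L(\widehat j)\le(1+\rho/k)\OPT .
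\]
It uses $O(k\log N\log(mM))$ words, $\tO{1}$ worst-case update time and $\tO{k}$ post-processing time.
\end{theorem}

Pad the domain so that $N=2^h$. We may assume $k\le N$, since otherwise we can store the moments of every feature value exactly. Set
\[
\delta=\frac1{12k},\qquad\theta=\frac\delta h,\qquad E=3+3\log\bigl(m(1+M^2)\bigr).
\]
The \emph{moment matrix} of a set $S$ of points is
\[
A(S)=\sum_{i\in S}\begin{pmatrix}1&y_i\\y_i&y_i^2\end{pmatrix}.
\]
It is positive semidefinite and determines $\SSE(S)$. We write $A\preceq B$ if $B-A$ is positive semidefinite. Evaluating the quadratic forms at $(1,0)$ and $(-c,1)$ shows that $A(S)\preceq\eta A(T)$ implies
\begin{equation}\label{eq:forms}
|S|\le\eta|T|\qquad\text{and}\qquad\sum_{i\in S}(y_i-c)^2\le\eta\sum_{i\in T}(y_i-c)^2\quad\text{for all real }c.
\end{equation}
Let $P_j=A(X_j)$ and $Q_j=A(Y_j)$.

The dyadic intervals $(l,r]\subseteq[N]$ form a binary tree of height $h$. An interval is \emph{internal} if it has at least two elements. A \emph{digest} assigns every point to a dyadic interval containing its feature. It stores only the intervals $I$ that receive a point, each with the moment matrix $A_I$ of its points. For all other intervals, $A_I=0$. The digest is \emph{valid} if
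\begin{equation}\label{eq:valid}
A_I\preceq\theta P_l\quad\text{and}\quad A_I\preceq\theta Q_r\qquad\text{for every internal }I=(l,r].
\end{equation}
The algorithm does not know $P_j$ and $Q_j$, but it can compute
\[
P_j^-=\sum_{(l,r]:\,r\le j}A_{(l,r]},\qquad
Q_j^-=\sum_{(l,r]:\,l\ge j}A_{(l,r]},\qquad
D_j=\sum_{(l,r]:\,l<j<r}A_{(l,r]}.
\]

\begin{tcolorbox}[title=Algorithm for a relative-error regression split,fonttitle=\bfseries,breakable]
\begin{enumerate}
\item Read the stream in batches of $\lceil khE\rceil$ points. Here $E$ is evaluated with $m$ equal to the number of points before the batch, or $1$ for the first batch. Add each point $(x,y)$ of the batch to the leaf $(x-1,x]$.
\item After each batch, \emph{compress} the digest $A$ into a new digest $B$, initially empty. The matrices $P^-,Q^-$ refer to $A$ throughout. Visit the stored intervals $J$ of $A$ from longest to shortest. Let $I=(l,r]$ be the longest proper ancestor of $J$ such that
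\[
B_I+A_J\preceq\theta P_l^-\qquad\text{and}\qquad B_I+A_J\preceq\theta Q_r^-,
\]
and let $I=J$ if there is none. Add $A_J$ to $B_I$. When all $J$ have been visited, replace $A$ by $B$.
\item For a split $j$, let $\widehat\pi_j$ be the partition whose first part consists of the points assigned to intervals $(l,r]$ with $r\le j$. Its two parts have moment matrices $P_j^-$ and $Q_j^-+D_j$.
\item Among $0$ and the right endpoints of the stored intervals, output the split $\widehat j$ for which the two parts of $\widehat\pi_{\widehat j}$ have the least total $\SSE$.
\end{enumerate}
\end{tcolorbox}

\begin{lemma}\label{lem:cross}
In a valid digest, every split $j$ satisfies $D_j\preceq\delta P_j$ and $D_j\preceq\delta Q_j$. Moreover,
\[
(1-\delta)P_j\preceq P_j^-\preceq P_j\qquad\text{and}\qquad(1-\delta)Q_j\preceq Q_j^-\preceq Q_j.
\]
\end{lemma}

\begin{proof}
An interval $I=(l,r]$ with $l<j<r$ contains $j$ and $j+1$. It is therefore internal, and there are at most $h$ such intervals. Each has $A_I\preceq\theta P_l\preceq\theta P_j$ and $A_I\preceq\theta Q_r\preceq\theta Q_j$. Summing gives the first assertion.

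Every point counted in $P_j^-$ belongs to $X_j$, and every point of $X_j$ is counted in $P_j^-$ or in $D_j$. Hence $P_j^-\preceq P_j\preceq P_j^-+D_j$. The argument for $Q_j$ is the same.
\end{proof}

To bound the size of the digest, we cut the domain into a few pieces on which the prefix matrix is nearly constant.

\begin{lemma}\label{lem:epochs}
The set $\{0,\dots,N\}$ can be partitioned into at most $E$ intervals $[u,v]$, called epochs, each satisfying $P_v\preceq2P_u$. Likewise, it can be partitioned into at most $E$ intervals $[u,v]$ with $Q_u\preceq2Q_v$.
\end{lemma}

\begin{lemma}\label{lem:compress}
Compressing a valid digest yields a valid digest with at most $400khE$ stored intervals.
\end{lemma}

\begin{proof}
\emph{Validity.} Fix an internal interval $I$. If it receives nothing from a proper descendant, then $B_I\in\{0,A_I\}$ and~\eqref{eq:valid} is inherited. Otherwise the last addition to $B_I$ comes from a proper descendant, because $I$ is visited before its descendants. That addition passed the test in Step~2. Since $P_l^-\preceq P_l$ and $Q_r^-\preceq Q_r$, condition~\eqref{eq:valid} follows.

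\emph{Size.} For an internal interval $I=(l,r]$ with children $I',I''$, let $T_I=B_I+B_{I'}+B_{I''}$ in the final digest. Call $I$ \emph{left-heavy} if $T_I\not\preceq\frac\theta2P_l$, and \emph{right-heavy} if $T_I\not\preceq\frac\theta2Q_r$.

Suppose that $B$ stores a child of $I$. Some matrix $A_J$ was placed in that child, so it failed the test at the longer ancestor $I$. The matrices of $B$ only grow, so the sum $B_I+A_J$ that failed is $\preceq T_I$. By Lemma~\ref{lem:cross}, $\frac12P_l\preceq P_l^-$ and $\frac12Q_r\preceq Q_r^-$. Hence $I$ is left-heavy or right-heavy.

We count the left-heavy intervals using the epochs of Lemma~\ref{lem:epochs}. If $l$ and $r$ lie in different epochs, then $(l,r]$ contains the first element of an epoch. At most $hE$ internal intervals do so.

Now fix an epoch $[u,v]$, and let $\mathcal H$ be the set of left-heavy intervals with $u\le l<r\le v$. Every matrix of $B$ occurs in at most two of the sums $T_I$. For $I\in\mathcal H$, all points counted in $T_I$ have features in $(u,v]$. Therefore
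\[
\sum_{I\in\mathcal H}T_I\preceq2(P_v-P_u)\preceq2P_u.
\]
In particular, these $T_I$ vanish on the kernel of $P_u$, and $\mathcal H$ is empty if $P_u=0$. Otherwise restrict all matrices to the range of $P_u$, where $P_u$ is invertible. The positive semidefinite matrices $P_u^{-1/2}T_IP_u^{-1/2}$, for $I\in\mathcal H$, have total trace at most $4$. Each has an eigenvalue above $\theta/2$, because $T_I\not\preceq\frac\theta2P_l$ and $P_u\preceq P_l$. Thus $|\mathcal H|\le8/\theta=96kh$.

There are consequently at most $97khE$ left-heavy intervals, and by symmetry at most $97khE$ right-heavy ones. Every stored interval is the root or a child of one of them. So $B$ stores at most $1+388khE$ intervals.
\end{proof}

We turn to the error. Assume $V:=m\sigma^2>0$. For any partition $\pi=(X,Y)$ of the points, with empty parts allowed, define its loss, gain and correlation by
\[
\ell(\pi)=\SSE(X)+\SSE(Y),\qquad g(\pi)=V-\ell(\pi),\qquad\rho(\pi)=\sqrt{g(\pi)/V}.
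\]
If both parts are nonempty, with label means $a$ and $b$, the decomposition of variance gives
\begin{equation}\label{eq:gain}
g(\pi)=\frac{|X||Y|}{m}(a-b)^2 .
\end{equation}
The next lemma takes the place of the Lipschitz bound in~\cite{PTV,TV}. As in~\cite{TV}, we keep the two predictions fixed while the points move. The factor $\rho(\pi)$ appears because the cost of the move is proportional to $a-b$, which~\eqref{eq:gain} controls.

\begin{lemma}\label{lem:move}
Let $\pi'$ be obtained from $\pi=(X,Y)$ by moving a set $C$ from one part to the other. If $A(C)\preceq\eta A(X)$ and $A(C)\preceq\eta A(Y)$, then
\[
\ell(\pi')\le\bigl(1+3\eta\rho(\pi)\bigr)\ell(\pi)\qquad\text{and}\qquad\rho(\pi)\le\rho(\pi')+3\eta.
\]
\end{lemma}

\begin{proof}
We may assume $\emptyset\ne C\subseteq X$. Then $Y\ne\emptyset$ by~\eqref{eq:forms}. Let $a,b$ be the label means of $X,Y$. Using them as predictions for $\pi'$ gives
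\[
\ell(\pi')-\ell(\pi)\le Z:=\sum_{i\in C}\bigl((y_i-b)^2-(y_i-a)^2\bigr)=\sum_{i\in C}(a-b)(2y_i-a-b).
\]
By~\eqref{eq:forms}, $Z\le\sum_{i\in C}(y_i-b)^2\le\eta\SSE(Y)\le\eta\ell(\pi)$. This proves the first inequality when $\rho(\pi)\ge1/3$.

Suppose $\rho(\pi)<1/3$. From~\eqref{eq:forms} and~\eqref{eq:gain},
\begin{align*}
|C|(a-b)^2&\le\eta\min\{|X|,|Y|\}(a-b)^2\le2\eta g(\pi),\\
\sum_{i\in C}(2y_i-a-b)^2&\le2\sum_{i\in C}(y_i-a)^2+2\sum_{i\in C}(y_i-b)^2\le2\eta\ell(\pi).
\end{align*}
The Cauchy--Schwarz inequality now yields
\[
Z\le2\eta\sqrt{g(\pi)\ell(\pi)}=\frac{2\eta\rho(\pi)}{\sqrt{1-\rho(\pi)^2}}\,\ell(\pi)\le3\eta\rho(\pi)\ell(\pi).
\]

Dividing the first inequality of the lemma by $V$ gives $\rho(\pi)^2-\rho(\pi')^2\le3\eta\rho(\pi)$. If $\rho(\pi)>\rho(\pi')$, the left side is at least $\rho(\pi)(\rho(\pi)-\rho(\pi'))$, and the second inequality follows. Otherwise it is immediate.
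\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Adding a point to a leaf changes no internal matrix and can only increase $P_j$ and $Q_j$. Together with Lemma~\ref{lem:compress}, this shows that the digest is always valid.

\emph{Error.} If $V=0$, every split is optimal. If $V>0$ and $\rho\le1/(2k)$, every split has loss at most
\[
\sigma^2=\frac{\OPT}{1-\rho^2}\le(1+2\rho^2)\OPT\le(1+\rho/k)\OPT .
\]
So assume $\rho>1/(2k)$, and put $\eta=1/(11k)\ge\delta/(1-\delta)$.

Write $\pi_j=(X_j,Y_j)$. The partition $\widehat\pi_j$ arises from $\pi_j$ by moving a set $C_j\subseteq X_j$ with $A(C_j)\preceq D_j$. The parts of $\widehat\pi_j$ have moment matrices $P_j^-\succeq(1-\delta)P_j$ and $Q_j^-+D_j\succeq Q_j$. By Lemma~\ref{lem:cross}, we may therefore apply Lemma~\ref{lem:move} with this $\eta$ both from $\pi_j$ to $\widehat\pi_j$ and from $\widehat\pi_j$ to $\pi_j$. In particular,
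\[
\rho(\widehat\pi_{\widehat j})\le\rho(\pi_{\widehat j})+3\eta\le\rho+3\eta\le2\rho.
\]
The partition $\widehat\pi_j$ changes only at right endpoints of stored intervals, so $\widehat j$ minimizes $\ell(\widehat\pi_j)$ over all $j$. For an optimal split $j^\star$ we obtain
\[
\ell(\pi_{\widehat j})\le(1+6\eta\rho)\,\ell(\widehat\pi_{\widehat j})
\le(1+6\eta\rho)\,\ell(\widehat\pi_{j^\star})
\le(1+6\eta\rho)(1+3\eta\rho)\,\ell(\pi_{j^\star}).
\]
Since $18\eta\rho<2$, the product of the two factors is at most $1+11\eta\rho=1+\rho/k$.

\emph{Space and time.} By Lemma~\ref{lem:compress}, the digest and a batch together occupy $O(khE)$ words. Sort the stored intervals by their endpoints and take partial sums. Any $P_l^-$ or $Q_r^-$ can then be found by binary search. A test in Step~2 is an exact sign check on the diagonal and the determinant of a rational $2\times2$ matrix. Compression makes $O(h)$ tests per stored interval, so it takes $\tO{k}$ time, as do Steps~3 and~4. To make the update time worst-case, buffer each batch and spread its insertion and compression over the arrivals of the next batch. Pending work is finished during post-processing.
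\end{proof}

The proof has two further consequences. The sum of two valid digests is valid for the union of their data, so the summary can be merged in any order with the same size and error. Also, with several features we may keep one digest per feature and minimize over all of them in Step~4. The same inequalities then hold with $\OPT$ and $\rho$ referring to the best split over all features.

\subsection{One-pass relative approximation for classification}

With binary labels, one digest serves all impurity functions.

\begin{theorem}\label{thm:class}
For labels in $\{0,1\}$ and every integer $k\ge1$, there is a deterministic one-pass summary of $O(k\log N\log m)$ words with the following property. For any concave $\phi\ge0$, which may be chosen after the stream, it yields a split $\widehat j$ with $L_\phi(\widehat j)\le(1+1/k)\OPT_\phi$. For Gini impurity, the factor is $1+\rho/k$.
\end{theorem}

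\begin{proof}
The statement for Gini impurity is Theorem~\ref{thm:main}, since $L_\phi=2L$. In general, let $\Phi(a,b)=(a+b)\phi(b/(a+b))$ be the cost of $a$ zeros and $b$ ones, with $\Phi(0,0)=0$. This function is positively homogeneous, and it is superadditive by concavity of $\phi$. Being nonnegative, it is nondecreasing in each argument.

Apply~\eqref{eq:forms} with $c=0$ and $c=1$ to the set $C_j$ from the preceding proof. By Lemma~\ref{lem:cross}, each label count in each part of $\widehat\pi_j$ lies between $1-\delta$ and $1+\delta$ times the corresponding count in $\pi_j$. The same then holds for the costs. Minimizing the cost of $\widehat\pi_j$ gives the factor $(1+\delta)/(1-\delta)\le1+1/k$.
\end{proof}

The factor $1+1/k$ in this theorem uses only label counts, so it could also be derived from the scalar summaries of~\cite{CKMS}.

\subsection{One-pass additive approximation in optimal space}

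If only the additive guarantee is required, $O(k)$ words suffice.

\begin{theorem}\label{thm:additive}
Let $k\ge1$ be an integer and $m,N\ge4k$. There is a deterministic one-pass algorithm that outputs $\widehat j$ with $L(\widehat j)\le\OPT+M^2/k$ and uses $O(k\log(N/k)+k\log(m/k))$ bits, whatever the value of $M$.
\end{theorem}

We apply the following sketch to each binary digit of the labels, with less accuracy for the less significant digits.

\begin{theorem}[{Gupta, Singhal and Wu~\cite[Theorem 1.2]{GSW}}]\label{thm:gsw}
For $\xi\in(0,1/2)$, there is a deterministic sketch that, after any number $n$ of insertions from $[N]$, estimates for every $j$ the number of items at most $j$ to within $\xi n$. It uses $O(\xi^{-1}(\log(2+\xi n)+\log(2+\xi N)))$ bits.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Divide the labels by $M$, so that $y_i\in[0,1]$ and the target error is $1/k$. Let $\xi=1/(10k)$ and $t_0=\lceil\log(2/\xi)\rceil$. Choose digits $y_{i,t}\in\{0,1\}$ such that
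\[
0\le y_i-\sum_{t=1}^{t_0}2^{-t}y_{i,t}\le2^{-t_0}.
\]
Count $m$ exactly and keep a sketch of accuracy $\xi$ for all the $x_i$. For each $t\le t_0$, also keep a sketch of accuracy $\xi_t=2^{t/2}\xi/5<1/2$ for those $x_i$ with $y_{i,t}=1$. By Theorem~\ref{thm:gsw}, the total number of bits is
\[
O\Bigl(k\sum_{t\ge0}2^{-t/2}\bigl(t+\log(m/k)+\log(N/k)\bigr)\Bigr)=O\bigl(k\log(m/k)+k\log(N/k)\bigr).
\]

The first sketch estimates $n_j=|X_j|$ to within $\xi m$. The others, combined with weights $2^{-t}$, estimate $s_j=\sum_{i\in X_j}y_i$ to within
\[
2^{-t_0}m+\frac{\xi m}{5}\sum_{t\ge1}2^{-t/2}\le\xi m.
\]
Expanding the squares in the definition of $L$ gives
\[
mL(j)-\sum_iy_i^2=\min_{a,b\in[0,1]}\bigl[(a^2-b^2)n_j+b^2m-2(a-b)s_j-2bs_N\bigr].
\]
Replacing $n_j,s_j,s_N$ by their estimates changes the bracket by at most $5\xi m$ for all $a,b\in[0,1]$. Output the split that minimizes the estimated right side. Its excess loss is at most $10\xi=1/k$.
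\end{proof}

\section{Lower bounds}

All hard instances below have labels in $\{0,1\}$, so the bounds apply to Gini impurity too. Multiplying the labels by $M$ multiplies every loss by $M^2$ and leaves $\rho$ unchanged, so we take $M=1$ in the proofs. Randomized algorithms and protocols must succeed with probability at least $2/3$ on each input. We use three known lower bounds.

\begin{lemma}\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Disjointness~\cite{KS,Razborov}.)} Alice has $u\in\{0,1\}^n$ and Bob has $v\in\{0,1\}^n$. Deciding whether $u_i=v_i=1$ for some $i$ takes $\Omega(n)$ bits of randomized communication.
\item[(b)] \textup{(Augmented indexing~\cite{MNSW,BJKK}.)} Alice has $z\in\{0,1\}^n$, and Bob has $i$ and $z_1,\dots,z_{i-1}$. A randomized one-way protocol in which Bob outputs $z_i$ takes $\Omega(n)$ bits.
\item[(c)] \textup{(Approximate counting~\cite[Theorem 1.1]{Wang}.)} Let $K\ge2$ and $a\ge3K$. A deterministic one-pass algorithm that reads a string in $[K]^a$ and estimates every symbol's frequency to within $a/(3(K-1))$ needs $\Omega(K\log(a/K))$ bits. This holds for read-once branching programs, so the output may be any function of the final state.
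\end{enumerate}
\end{lemma}

\subsection{Lower bound for every correlation}

\begin{theorem}\label{thm:lb-rho}
Let $k$ be sufficiently large and let $1/(2k)\le\rho_0<1$. There is a family of streams with $N\le k$, all satisfying $\rho=\Theta(\rho_0)$ and $1-\rho=\Theta(1-\rho_0)$, for which the following holds. Any randomized $p$-pass algorithm that achieves $L(\widehat j)\le(1+\rho/k)\OPT$ on this family uses $\Omega(k/p)$ bits. All implied constants are absolute.
\end{theorem}

The \emph{imbalance} of a set of points is its number of zeros minus its number of ones. When the whole stream is balanced, the splits of a given gain lie on an ellipse in the plane of left size and left imbalance. We make $\Theta(k)$ splits follow such an ellipse, so that all of them are nearly tied. The players' inputs then break the tie.

\begin{proof}
We reduce from disjointness. Let
\[
n=\lfloor k/250\rfloor,\qquad d=22+\Bigl\lceil\frac{250n\rho_0}{1-\rho_0}\Bigr\rceil,\qquad U=d+250n,\qquad N=2n+2.
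\]
For $|z|\le25n$ define $e(z)=d\sqrt{1-z^2/U^2}$. Since $|z|\le U/10$ and $d\le U$,
\begin{equation}\label{eq:ellipse}
0.99d\le e(z)\le d\qquad\text{and}\qquad|e'(z)|\le1/9.
\end{equation}
For $0\le i\le n$ let $z_i=50i-25n$. Choose an integer $\Delta_i$ of the same parity as $U+z_i$ with $|\Delta_i-e(z_i)|\le1$. Consecutive values differ by an even number of absolute value at most $50/9+2<8$. Hence $c_i=25+(\Delta_i-\Delta_{i-1})/2$ is an integer in $[22,28]$ for $i\in[n]$.

\textbf{Alice's prefix.} Alice first inserts points that do not depend on the inputs:
\begin{itemize}
\item $U-25n$ points of imbalance $\Delta_0$ at feature $1$;
\item $U-25n$ points of imbalance $-\Delta_n$ at feature $N$;
\item $c_i-18$ zeros and $50-c_i$ ones at feature $2i+1$, for each $i\in[n]$.
\end{itemize}
The first two groups exist because the parities agree and $|\Delta_i|\le d+1\le U-25n$. Then, for each $i\in[n]$, she inserts nine zeros. They go to feature $2i$ if $u_i=1$ and to feature $2i+1$ otherwise.

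\textbf{Bob's suffix.} For each $i\in[n]$, Bob inserts nine zeros by the same rule, using $v_i$.

Features $2i$ and $2i+1$ together hold $50$ points of imbalance $\Delta_i-\Delta_{i-1}$. The stream thus has $U$ zeros and $U$ ones, so $m=2U$ and $V=U/2$. Splits $0$ and $N$ have gain zero. Consider any other split, and let its left side have size $U+z$ and imbalance $\Delta$. The two means are $\frac12-\frac{\Delta}{2(U+z)}$ and $\frac12+\frac{\Delta}{2(U-z)}$. By~\eqref{eq:gain}, the gain is
\[
\frac{U\Delta^2}{2(U^2-z^2)}=\frac{H^2}{2U},\qquad\text{where }H=\frac{d\,\Delta}{e(z)}.
\]
Call a split a \emph{witness} if it equals $2i$ for some $i\in[n]$ with $u_i=v_i=1$.

\begin{claim}\label{cl:score}
A witness has $d+15\le H\le d+22$. Every other split in $[N-1]$ has $d-2\le H\le d+12$.
\end{claim}

\begin{proof}
Split $2i+1$ has $(z,\Delta)=(z_i,\Delta_i)$; put $t=0$ in this case. Split $2i$ has $(z,\Delta)=(z_{i-1}+9t,\Delta_{i-1}+9t)$ with $t=u_i+v_i$. In both cases $|z|\le25n$, and~\eqref{eq:ellipse} gives
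\[
8t-1\le\Delta-e(z)\le10t+1.
\]
Now $H-d=(\Delta-e(z))\,d/e(z)$ with $1\le d/e(z)\le1.02$. The witnesses are exactly the splits with $t=2$.
\end{proof}

Let $H^\star$ be the value of $H$ at an optimal split, so that $\rho=H^\star/U$. By the claim,
\[
d/2\le H^\star\le2d\qquad\text{and}\qquad228n\le U-H^\star\le252n.
\]
Thus $\rho/(1-\rho)=\Theta(d/n)$. Since $250n\rho_0\ge1/4$, this is $\Theta(\rho_0/(1-\rho_0))$. Both assertions about $\rho$ follow.

Next, $m\OPT=(U^2-(H^\star)^2)/(2U)\le U-H^\star\le252n$. A correct output therefore has
\[
m\bigl(L(\widehat j)-\OPT\bigr)\le\frac{2d}{U}\cdot\frac{252n}{k}<\frac{3d}{U}.
\]
By Claim~\ref{cl:score}, the gain of a witness exceeds that of every non-witness by at least
\[
\frac{(d+15)^2-(d+12)^2}{2U}>\frac{3d}{U}.
\]
So if a witness exists, every correct output is a witness.

The players simulate an $s$-bit algorithm by exchanging its state $2p-1$ times. With $O(\log n)$ further bits they check whether its output is a witness. Lemma~\ref{lem:known}(a) gives $(2p-1)s+O(\log n)=\Omega(n)$, and hence $s=\Omega(k/p)$.
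\end{proof}

For $\rho_0=1/2$ and labels in $\{0,M\}$, these instances have $\rho\OPT=\Theta(M^2)$. Additive error $\epsilon$ therefore needs $\Omega(M^2/(p\epsilon))$ bits in $p$ passes, once $M^2/\epsilon$ is sufficiently large.

\subsection{Lower bounds for additive error}

The remaining bounds use a split algorithm to compare a rank with a given number. As in~\cite{TV}, two large blocks of opposite labels leave only two competitive choices.

Consider a prefix of $a\ge1$ points, all with label $1$ and with features in $\{2,\dots,N-1\}$. For $t\in\{2,\dots,N-1\}$ and an integer $0\le w\le a$, the \emph{test suffix} for $(t,w)$ consists of
\[
2a-w\text{ copies of }(1,0),\qquad w\text{ copies of }(t,0),\qquad a\text{ copies of }(N,1).
\]
The whole stream has length $4a$.

\begin{lemma}\label{lem:test}
Let $R$ be the number of prefix points with feature at most $t$. After the test suffix, $4a\OPT\le\min\{w,R\}$. Moreover, if $4a(L(j)-\OPT)<\frac49|w-R|$, then $j\ge t$ holds exactly when $R<w$.
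\end{lemma}

\begin{proof}
Put $U=2a$, the number of points with each label. A set of $q$ zeros and $s$ ones has $\SSE$ equal to $f(q,s)=qs/(q+s)$. This function is symmetric, nondecreasing in each argument, and at most $\min\{q,s\}$.

Let $s\le a$ be the number of ones to the left of a split $j\in[N-1]$. If $j<t$, then $4aL(j)=f(U-w,s)+f(w,U-s)$. The derivative of this expression in $s\in[0,a]$ is
\[
\Bigl(\frac{U-w}{U-w+s}\Bigr)^2-\Bigl(\frac{w}{w+U-s}\Bigr)^2\ge\frac14-\frac14=0.
\]
The least value among these splits is thus $f(U,w)$, attained at $j=1$. If $j\ge t$, then $4aL(j)=f(U,s)$ with $s\ge R$. The least value is $f(U,R)$, attained at $j=t$. Splits $0$ and $N$ have the value $f(U,U)$, which exceeds both.

Hence the minimum of $4aL(j)$ is $f(U,w)$ over $j<t$ and $f(U,R)$ over $j\ge t$. This gives the bound on $\OPT$. The second assertion follows from
\[
f(U,w)-f(U,R)=\frac{U^2}{(U+w)(U+R)}\,(w-R),
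\]
in which the fraction is at least $4/9$.
\end{proof}

Rank comparisons are hard even when the multiplicities of Alice's points are public.

\begin{lemma}\label{lem:blocks}
Let $c_1,\dots,c_n$ and $b$ be positive integers with $n2^b\le N-2$. Put $a=2\sum_ic_i$ and $w_i=c_i+2\sum_{i'<i}c_{i'}$. Suppose that a randomized one-pass algorithm achieves $4a(L(\widehat j)-\OPT)<\frac49c_i$ on every prefix of $a$ points as above followed by a test suffix for $(t,w_i)$, for all $t$ and $i$. Then it uses $\Omega(nb)$ bits.
\end{lemma}

\begin{theorem}\label{thm:lb-additive}
Let $k$ be sufficiently large and $m,N\ge4k$. A randomized one-pass algorithm that achieves $L(\widehat j)\le\OPT+M^2/k$ on all streams of length at most $m$ uses $\Omega(k\log(N/k))$ bits. A deterministic one uses $\Omega(k\log(N/k)+k\log(m/k))$ bits.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:blocks} with $n=\lfloor k/19\rfloor$, all $c_i=1$, and $b=\lfloor\log((N-2)/n)\rfloor\ge\log(N/k)$. The streams have length $4a=8n\le m$. A correct output has $4a(L(\widehat j)-\OPT)\le8n/k<4/9$. This proves the first bound.

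Now let the algorithm be deterministic. Put $a=\lfloor m/4\rfloor\ge k$ and $K=\lfloor k/60\rfloor$. Given a string in $[K]^a$, feed the algorithm the point $(q+1,1)$ for each symbol $q$. The resulting state determines its output after every test suffix.

Fix $t$. By Lemma~\ref{lem:test}, the output correctly compares $R$ with $w$ whenever $|w-R|>9a/k$. Let $\widehat R$ be the least $w\in\{0,\dots,a\}$ for which the output is at least $t$, and let $\widehat R=a$ if there is none. Then
\[
|\widehat R-R|\le9a/k+1\le10a/k.
\]
Subtracting the estimates for consecutive values of $t$ gives every frequency to within $20a/k\le a/(3K)$. By Lemma~\ref{lem:known}(c), the algorithm uses $\Omega(K\log(a/K))=\Omega(k\log(m/k))$ bits. Combining this with the first bound completes the proof.
\end{proof}

\subsection{Lower bounds for relative error}

A relative guarantee forces the algorithm to remember ranks at every scale. This costs a further logarithmic factor.

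\begin{theorem}\label{thm:lb-relative}
Let $k$ be sufficiently large, $m\ge2k$ and $N\ge k\log m$. A randomized one-pass algorithm that achieves $L(\widehat j)\le(1+1/k)\OPT$ on all streams of length at most $m$ uses
\[
\Omega\Bigl(k\log\frac mk\,\log\frac{2N}{k\log m}\Bigr)\text{ bits.}
\]
\end{theorem}

\begin{proof}
Let $q=\lfloor k/10\rfloor$, $\lambda=\lfloor\log(m/k)\rfloor$ and $n=q\lambda$. In Lemma~\ref{lem:blocks} take
\[
c_i=2^{\lfloor(i-1)/q\rfloor}\qquad\text{and}\qquad b=\Bigl\lfloor\log\frac{N-2}{n}\Bigr\rfloor\ge\log\frac{2N}{k\log m}.
\]
The streams have length $4a<8q2^\lambda\le m$, and summing the geometric series gives $w_i<4qc_i$. By Lemma~\ref{lem:test}, a correct output satisfies
\[
4a\bigl(L(\widehat j)-\OPT\bigr)\le\frac{4a\OPT}{k}\le\frac{w_i}{k}<\frac25c_i<\frac49c_i.
\]
The algorithm therefore uses $\Omega(nb)$ bits.
\end{proof}

Finally, Theorem~\ref{thm:main} cannot be extended to streams with deletions. In particular, linear sketches such as Count--Min, which support deletions automatically, cannot provide its guarantee.

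\begin{theorem}\label{thm:deletions}
Let $C\ge1$ be an integer, and allow previously inserted points to be deleted. A randomized one-pass algorithm that achieves $L(\widehat j)\le C\cdot\OPT$ uses $\Omega(N)$ bits, even on streams with $O(CN)$ updates.
\end{theorem}

\appendix
\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
Start the first epoch at $0$. If an epoch starts at $u$, start the next one at the least $u'>u$ with $P_{u'}\not\preceq2P_u$, if there is one. Since $P_u\preceq P_{u'}$, each step from $u$ to $u'$ is of one of three kinds.
\begin{itemize}
\item The rank increases. This happens at most twice.
\item Both matrices have rank one. They are then proportional, so the trace more than doubles.
\item Both matrices have rank two. The eigenvalues of $P_u^{-1/2}P_{u'}P_u^{-1/2}$ are at least $1$, and one exceeds $2$. So the determinant more than doubles.
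\end{itemize}
Let $W=m(1+M^2)$. The matrices have integer entries, so nonzero traces lie in $[1,W]$ and nonzero determinants lie in $[1,W^2]$. Neither quantity ever decreases. There are thus at most $2+3\log W$ steps and at most $E$ epochs. The same argument applies to $Q_N\preceq Q_{N-1}\preceq\dots\preceq Q_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
We reduce from augmented indexing on $nb$ bits. Alice cuts her string into $b$-bit numbers $u_1,\dots,u_n$, with the most significant bit first. For each $i$ she inserts $2c_i$ copies of $(2+(i-1)2^b+u_i,\,1)$. She sends the state of the algorithm to Bob.

Suppose that Bob's bit belongs to $u_i$. He forms the $b$-bit number $v$ that consists of the earlier bits of $u_i$, then a zero, and then ones. His bit is zero exactly when $u_i\le v$. He appends the test suffix for $(t,w_i)$ with $t=2+(i-1)2^b+v$. Then $R=w_i+c_i$ if $u_i\le v$, and $R=w_i-c_i$ otherwise. By Lemma~\ref{lem:test}, a correct output distinguishes these cases. Lemma~\ref{lem:known}(b) gives the bound.
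\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deletions}]
We make the standard use of augmented indexing, on $n=N-3$ bits. For each $i$, Alice inserts $3C$ points of label $1$. They go to feature $i+1$ if $z_i=1$ and to feature $N-1$ otherwise.

Bob, holding index $i$, deletes the points that encode $z_1,\dots,z_{i-1}$. This leaves $a=3C(n-i+1)$ points. He appends the test suffix for $(t,w)=(i+1,1)$, so that $R=3Cz_i$.

If $z_i=0$, then $\OPT=0$ by Lemma~\ref{lem:test}, and a correct output has no excess loss. If $z_i=1$, then $4a\OPT\le1$, and a correct output satisfies
\[
4a\bigl(L(\widehat j)-\OPT\bigr)\le C-1<\tfrac49(3C-1).
\]
In both cases Lemma~\ref{lem:test} applies, and $\widehat j\ge t$ exactly when $z_i=0$. By Lemma~\ref{lem:known}(b), the algorithm uses $\Omega(N)$ bits.
\end{proof}

\end{document}
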